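\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\JG}{J_{\mathrm{GCSL}}}
\newcommand{\hp}{\tilde{\pi}}

\title{Reaching Goals under Constant Noise:\\ Sharp Bounds for Goal-Conditioned Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goal-conditioned supervised learning (GCSL) trains a policy to imitate past trajectories, each labeled with a state it happened to reach. Its main guarantee bounds the probability of success from below by the supervised objective, but with an unspecified constant and an off-policy penalty quadratic in the horizon $T$. In this paper, we give an explicit bound without that penalty, valid for every environment, dataset and relabeling scheme. On every instance in which a policy is able to forfeit, it determines the worst failure probability at a given loss to within a factor of two. We then evaluate the bound for navigation problems with random-walk data, where each transition is corrupted with probability $\delta$. Under a polynomial exploration condition, GCSL fails with probability $O(\delta)$, uniformly in the horizon and the number of states, and excess loss is amplified by a factor of order $T^{O(\delta^2\log(1/\delta))}$. Finally, we find the exact amount of action noise that GCSL tolerates at long horizons: the threshold is $1-1/\sqrt2$ on lattices of every dimension, and zero on the $3$-regular tree.
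\end{abstract}

\section{Introduction}

Supervised learning offers a simple route to goal-reaching behavior. An agent records its experience, labels each action with a state that followed it, and fits a goal-conditioned policy by maximum likelihood. \citet{ghosh} introduced this method as GCSL. Their main theorem relates the success probability $J$ to the supervised objective $\JG$ by
\begin{equation}\label{eq:old}
J(\pi)\ \ge\ \JG(\pi)-4T(T-1)\alpha^2+C,
\end{equation}
where $\alpha$ is the largest total variation distance between $\pi$ and the data-collecting policy, and $C$ does not depend on $\pi$.

Since $J\ge0\ge\JG$, the value of such a bound lies entirely in its constants, and good constants are hard to obtain in stochastic environments. A relabeled trajectory always arrives at its goal, partly through luck, and a policy that imitates its actions does not inherit that luck \citep{paster,eysenbach,strupl22}. The usual remedy is to compare with a deterministic environment \citep{brandfonbrener,strupl25}. Such a comparison is informative when noise is unlikely to occur during an episode. It says little about a robot whose wheels slip on one step in a hundred, over a million steps.

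In this paper, we show that GCSL can succeed in this regime too. The reason is that the learned policy corrects its own bad luck. Rollouts drift away from the relabeled data, but they are pulled back as the deadline approaches, so that noise at one time scale is mostly repaired before the next.

We make three contributions. First, we replace \eqref{eq:old} by an explicit bound that needs no assumption on the dynamics or the data, and we prove a matching converse (Theorem~\ref{thm:general}). Second, and this is our main result, we show for a broad class of navigation problems with random-walk data that
\[
J(\pi)\ \ge\ 1-C\delta-C\kappa\,T^{C\delta^2\log(1/\delta)}\Big(\max_{\pi'}\JG(\pi')-\JG(\pi)\Big),
\]
where $\delta$ is the noise per step and $\kappa$ measures goal coverage (Theorem~\ref{thm:noise}). The term $C\delta$ has the best order achievable by any policy. Third, we locate the exact noise threshold on lattices, and show that the geometric assumption behind our main result cannot be dropped (Theorem~\ref{thm:threshold}).

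\section{Preliminaries}

\textbf{Goal reaching.} The state space is countable, the action set $\gA$ is finite, and $\gT(y\mid x,a)$ is the transition kernel. An episode begins with $s_0\sim\rho$ and a goal $g\sim p(\cdot\mid s_0)$. All these distributions have finite support. At time $t<T$ the policy sees the \emph{context} $c=(s_t,g,T-t)$ and draws $a_t\sim\pi(\cdot\mid c)$. Its performance is $J(\pi)=\Pr_\pi(s_T=g)$.

\textbf{Relabeled data.} A dataset is a finitely supported nonnegative measure $\mu(c,a)$, with marginal $\mu(c)$, and
\[
\JG(\pi)=\sum_{c,a}\mu(c,a)\log\pi(a\mid c).
\]
\emph{Final-state relabeling} sets $\mu((x,g,T-t),a)=\Pr_{\rm data}(s_t=x,a_t=a,s_T=g)$. This gives the objective in \eqref{eq:old}, omitting the irrelevant action $a_T$. \emph{All-horizon relabeling} sets $\mu((x,g,h),a)=\sum_{t\le T-h}\Pr_{\rm data}(s_t=x,a_t=a,s_{t+h}=g)$. Replay buffers and reweighted data also fit the definition.

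The objective is maximized by the \emph{hindsight policy} $\hp(a\mid c)=\mu(c,a)/\mu(c)$, which is arbitrary where $\mu(c)=0$. The \emph{excess loss} of a policy is
\[
\gE(\pi)=\JG(\hp)-\JG(\pi)=\sum_c\mu(c)\,\mathrm{KL}\big(\hp(\cdot\mid c)\,\|\,\pi(\cdot\mid c)\big).
\]

\textbf{Noise.} An environment is \emph{$\delta$-noisy} if for every $(x,a)$ some state $y$ has $\gT(y\mid x,a)\ge1-\delta$.

\section{Bounding Performance by the Supervised Objective}

In this section, we first identify the quantity that governs the relation between $\JG$ and $J$. We then bound that quantity in noisy environments.

\subsection{Arbitrary Environments and Data}

The loss constrains a policy only at contexts that the data cover. We therefore ask how often $\hp$ succeeds if it may visit each context at most $M$ times as often as the data do.

An \emph{abort rule} is a randomized stopping time $\sigma\in\{0,\dots,T\}$ for the process $(g,s_0,s_1,\dots)$. The value $\sigma=t<T$ means that the episode is abandoned before $a_t$ is drawn. For $c=(x,g',T-t)$, let
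\[
d_\sigma(c)=\Pr\nolimits_{\hp}(s_t=x,\ g=g',\ \sigma>t),\qquad
\varphi_\sigma=1-\Pr\nolimits_{\hp}(\sigma=T,\ s_T=g).
\]
Define
\begin{equation}\label{eq:phi}
\varphi(M)=\min\{\varphi_\sigma:\ d_\sigma(c)\le M\mu(c)\text{ for all }c\},\qquad
B(\varepsilon)=\inf_{M>0}\{\varphi(M)+M\varepsilon\}.
\end{equation}
Abort rules are mixtures of finitely many deterministic rules, so the minimum is a linear program. It is feasible because one can abort at once. Its value does not depend on how $\hp$ is defined off the data.

\begin{theorem}\label{thm:general}
Consider any environment and any dataset.
\begin{enumerate}
\item[(a)] For every policy $\pi$ with finite loss and every $M>0$,
\[
J(\pi)\ \ge\ 1-\varphi(M)-M\gE(\pi)-\sqrt{2\varphi(M)M\gE(\pi)}\ \ge\ 1-2\varphi(M)-2M\gE(\pi).
\]
\item[(b)] Suppose that every state offers an action that forfeits the episode. Then for every $\varepsilon\ge0$,
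\[
\tfrac12B(\varepsilon)\ \le\ \sup_{\pi:\,\gE(\pi)\le\varepsilon}\big(1-J(\pi)\big)\ \le\ 2B(\varepsilon).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:general} contains the proof. Like \eqref{eq:old}, the last bound in (a) is affine in $\JG(\pi)$. Its intercept is explicit, and it does not ask $\pi$ to be close to the data-collecting policy. Adding an unused forfeit action to an environment changes neither $\mu$ nor $\varphi$. Part (b) therefore says that, without information about untried actions, no function of the loss bounds the failure probability better by more than a factor of four.

As a first example, take deterministic dynamics, final-state relabeling and $p(g\mid s_0)\le\kappa\Pr_{\rm data}(s_T=g\mid s_0)$. By induction on $t$, rollouts of $\hp$ started from the data law of $(s_0,s_T)$ reproduce the data law of $(s_t,s_T)$. Hence $\varphi(\kappa)=0$ and $J(\pi)\ge1-\kappa\gE(\pi)$. For $\kappa=1$, this is \eqref{eq:old} without the penalty and with equality at $\hp$.

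\subsection{Constant Noise at Every Horizon}

We now suppose that the data come from a stationary exploration policy $\beta(a\mid x)$ started from $\rho$, for example one that acts uniformly at random. Let $K(x,y)=\sum_a\beta(a\mid x)\gT(y\mid x,a)$ be the resulting random walk. Distances are measured in the graph of its possible transitions.

\begin{assumption}\label{ass}
There are $b\in(0,\frac12]$ and an integer $d\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] \emph{Moves can be undone.} $K(x,x)\ge b$ for all $x$. If $K(x,y)>0$, then $K(x,y)\ge b$ and $K(y,x)\ge b$.
\item[(ii)] \emph{Exploration is polynomial.} For every integer $r\ge2$ and all $x,y$ at distance at most $r$, there is $0\le k\le r^d$ with $K^k(x,y)\ge r^{-d}$.
\end{enumerate}
\end{assumption}

Condition (ii) follows from any heat kernel estimate $K^{r^2}(x,y)\ge cr^{-D}$ at distance at most $r$. It thus holds for lazy walks on $\Z^n$, and on boxes and tori with $b,d$ independent of their size. More generally, it holds for reversible walks satisfying (i), volume doubling and a Poincar\'e inequality \citep{delmotte}.

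\begin{theorem}\label{thm:noise}
There is a constant $C=C(b,d)$ such that the following holds for all $T\ge2$ and $\delta\in(0,1)$. Suppose that the environment is $\delta$-noisy, that Assumption~\ref{ass} holds, and that $p(g\mid s_0)\le\kappa K^T(s_0,g)$ for some $\kappa\le T^d$. Under either relabeling scheme, $\varphi\big(C\kappa T^{C\delta^2\log(1/\delta)}\big)\le C\delta$, and every policy satisfies
\[
J(\pi)\ \ge\ 1-C\delta-C\kappa\,T^{C\delta^2\log(1/\delta)}\,\gE(\pi).
\]
In particular, $J(\hp)\ge1-C\delta$.
\end{theorem}

An episode may contain about $\delta T$ corrupted transitions, yet the hindsight policy pays for only $O(1)$ steps' worth of noise. The factor $T^{C\delta^2\log(1/\delta)}$ remains bounded for horizons up to $\exp\big(1/(\delta^2\log(1/\delta))\big)$.

The proof, in Appendix~\ref{app:noise}, follows the probability $V$ that the exploration walk would still reach the goal. A negative power of $V$ is a supermartingale along rollouts while $V$ is not too small, so $V$ rarely falls. This alone is insufficient, because $V$ must also rise from $T^{-O(1)}$ to $1$. We show that it rises along relabeled trajectories, transfer this fact to rollouts across one polynomial reduction of the remaining time, and repeat.

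\section{Related Work}

Lower bounds on a reward in terms of a log-likelihood go back to \citet{dayan}. Their argument by Jensen's inequality already needs no trust-region penalty, and it underlies recent analyses of fine-tuning on curated data \citep{qin}. \citet{yang} extend the surrogate behind \eqref{eq:old} to weighted relabeling. Section~\ref{sec:compare} shows that both \eqref{eq:old} and the Jensen bound become uninformative on problems covered by Theorem~\ref{thm:noise}.

The closest guarantee for noisy dynamics is due to \citet{brandfonbrener}. For return conditioning in $\delta$-noisy environments, they bound the gap by $\delta(1/\alpha_f+2)T^2$, where $\alpha_f$ bounds from below the data probability of the commanded outcome. \citet{strupl25} prove continuity and stability results for exactly fitted GCSL iterates near a deterministic kernel. These works do not need Assumption~\ref{ass}, and the second treats repeated iteration. They do not give a noise tolerance that is uniform in the horizon and the size of the environment. \citet{eysenbach} and \citet{russo} show that conditioning on an outcome improves on a goal-independent behavior policy, and \citet{brun} study the convergence of success conditioning.

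For inexact fitting, \citet[Theorem 2]{brandfonbrener} and \citet[Proposition 6.1]{russo} give square-root bounds involving a worst-case occupancy ratio. Theorem~\ref{thm:general} needs no bound on that ratio, is linear in the loss, and has a converse. Its upper bound builds on two known ideas: trajectory-level analysis of the log loss \citep{foster}, and discarding the event on which a density ratio is large \citep{amortila,chen}.

On lattices, the hindsight policy generates a discrete analogue of the $\alpha$-Wiener bridge, whose behavior near its endpoint is known to change at parameter $1/2$ \citep{barczy}. That is the source of the threshold in Theorem~\ref{thm:threshold}. Multiscale arguments for controlled walks aiming at a single site appear in \citet{alexander} and \citet{gurel}, and our anti-concentration argument is in the spirit of the latter.

\section{Evaluation on Lattices and Trees}

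We use two families of environments to answer three questions:
\begin{enumerate}
\item Is the noise term in Theorem~\ref{thm:noise} optimal, and do earlier bounds come close to it?
\item How much noise can GCSL tolerate at long horizons?
\item Is the ability to undo moves enough, without polynomial exploration?
\end{enumerate}

\subsection{Framework}

The agent starts at a fixed vertex of $\Z^n$ or of the $3$-regular tree. An action either stays in place or crosses an edge. With probability $\delta\in(0,1)$, the chosen action is replaced by a uniformly random one. The data use uniform actions and final-state relabeling, so $K$ does not depend on $\delta$. The lattice satisfies Assumption~\ref{ass}, while the tree satisfies only part (i). We write $\theta=(1-\delta)^2$, and $J_T(g)$ for the probability that $\hp$ reaches the commanded goal $g$.

\subsection{Comparison with Earlier Bounds}\label{sec:compare}

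Consider $\Z^n$ with goals drawn from $K^T(s_0,\cdot)$. Theorem~\ref{thm:noise} gives $J(\hp)\ge1-C\delta$ at every horizon. Noise on the last step alone makes every policy fail with probability at least $2\delta/3$, so this order is optimal. Now fix $\delta$ and let $T$ grow.

\textbf{The bound \eqref{eq:old}.} Substituting $\pi=\beta$ shows that any valid constant in \eqref{eq:old} is at most $1+T\log|\gA|$. By considering the last step, $J(\pi)\le\frac13+\alpha$. For every policy with $J(\pi)\ge\frac12$, the right side of \eqref{eq:old} is therefore at most $1+T\log|\gA|-T(T-1)/9$, which is eventually negative.

\textbf{The Jensen bound.} For a goal with data probability $P_g=K^T(s_0,g)$, this bound on the success probability is
\[
P_g\exp\E_{\rm data}\Big[\sum_{t<T}\log\frac{\pi(a_t\mid s_t,g,T-t)}{\beta(a_t\mid s_t)}\ \Big|\ s_T=g\Big],
\]
and it is largest at $\hp$. Identify actions with moves, and let $\sP$ be the step distribution of the walk conditioned on $s_T=g$. Then $\hp=(1-\delta)\sP+\delta\beta$, so convexity gives $\mathrm{KL}(\hp\|\beta)\le(1-\delta)\mathrm{KL}(\sP\|\beta)$. By the chain rule, the divergences $\mathrm{KL}(\sP\|\beta)$ have expected sum $\log(1/P_g)$. The bound is thus at most $P_g^{\delta}$, which tends to zero uniformly in $g$.

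\subsection{Noise Thresholds}

\begin{theorem}\label{thm:threshold}
Let $\delta_c=1-1/\sqrt2\approx0.293$.
\begin{enumerate}
\item[(a)] On $\Z^n$, if $\delta<\delta_c$, then $\liminf_{T\to\infty}\ \min_{\|g-s_0\|_1\le RT^\theta}J_T(g)>0$ for every $R>0$.
\item[(b)] On $\Z^n$, if $\delta\ge\delta_c$, then $\sup_gJ_T(g)\to0$.
\item[(c)] On the $3$-regular tree, $\sup_gJ_T(g)\to0$ for every $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:threshold} contains the proof. In (a) we have $\theta>\frac12$, so the goals covered carry all but a vanishing fraction of the data.

The failure in (c) is due to GCSL, since the task itself is easy. Let $\delta\le0.1$, and let the agent step toward the goal and then stay. If $Y_t$ is its distance to the goal at time $t$, then $\E[2^{Y_{t+1}}-1]\le0.65\,\E[2^{Y_t}-1]+\delta$. It therefore reaches any goal within distance $T/2$ with probability at least $1-3\delta-o(1)$. The exploration walk has speed $1/4$, so these goals again carry almost all of the data.

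\section{Discussion and Future Work}

We characterized, up to constants, what the GCSL objective guarantees about goal reaching, and showed that the guarantee can survive constant noise at every horizon. Theorem~\ref{thm:general} applies to the dataset at any iteration of GCSL. Theorems~\ref{thm:noise} and~\ref{thm:threshold} concern a fixed exploration policy, as in the first iteration or in offline training. We have not extended them to data collected by later iterates. We also have not optimized the constant $C$, and we do not know the best dependence on $T$ of the coefficient of the excess loss.

\begin{thebibliography}{99}
\small
\bibitem[Alexander(2013)]{alexander} K.~S. Alexander. Controlled random walk with a target site. arXiv:1303.3655, 2013.
\bibitem[Amortila et~al.(2024)]{amortila} P.~Amortila, D.~J. Foster, N.~Jiang, A.~Sekhari, and T.~Xie. Harnessing density ratios for online reinforcement learning. \emph{ICLR}, 2024.
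\bibitem[Barczy and Pap(2008)]{barczy} M.~Barczy and G.~Pap. $\alpha$-Wiener bridges: singularity of induced measures and sample path properties. arXiv:0810.3070, 2008.
\bibitem[Brandfonbrener et~al.(2022)]{brandfonbrener} D.~Brandfonbrener, A.~Bietti, J.~Buckman, R.~Laroche, and J.~Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? \emph{NeurIPS}, 2022.
\bibitem[Brun and Sun(2026)]{brun} M.~Brun and X.~A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.
\bibitem[Chen et~al.(2025)]{chen} F.~Chen et~al. The coverage principle: How pre-training enables post-training. arXiv preprint, 2025.
\bibitem[Dayan and Hinton(1997)]{dayan} P.~Dayan and G.~E. Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Computation}, 9, 1997.
\bibitem[Delmotte(1999)]{delmotte} T.~Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. \emph{Revista Matem\'atica Iberoamericana}, 15, 1999.
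\bibitem[Eysenbach et~al.(2022)]{eysenbach} B.~Eysenbach, S.~Udatha, S.~Levine, and R.~Salakhutdinov. Imitating past successes can be very suboptimal. \emph{NeurIPS}, 2022.
\bibitem[Foster et~al.(2024)]{foster} D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
\bibitem[Ghosh et~al.(2019)]{ghosh} D.~Ghosh, A.~Gupta, A.~Reddy, J.~Fu, C.~Devin, B.~Eysenbach, and S.~Levine. Learning to reach goals via iterated supervised learning. arXiv:1912.06088, 2019.
\bibitem[Gurel-Gurevich et~al.(2014)]{gurel} O.~Gurel-Gurevich, Y.~Peres, and O.~Zeitouni. Localization for controlled random walks and martingales. \emph{Electronic Communications in Probability}, 19, 2014.
\bibitem[Paster et~al.(2022)]{paster} K.~Paster, S.~McIlraith, and J.~Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. arXiv:2205.15967, 2022.
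\bibitem[Qin and Springenberg(2025)]{qin} C.~Qin and J.~T. Springenberg. Supervised fine tuning on curated data is reinforcement learning (and can be improved). arXiv preprint, 2025.
\bibitem[Russo(2026)]{russo} D.~Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. \emph{ICML}, 2026. arXiv:2601.18175.
\bibitem[\v{S}trupl et~al.(2022)]{strupl22} M.~\v{S}trupl, F.~Faccio, D.~R. Ashley, J.~Schmidhuber, and R.~K. Srivastava. Upside-down reinforcement learning can diverge in stochastic environments with episodic resets. arXiv:2205.06595, 2022.
\bibitem[\v{S}trupl et~al.(2025)]{strupl25} M.~\v{S}trupl, O.~Szehr, F.~Faccio, D.~R. Ashley, R.~K. Srivastava, and J.~Schmidhuber. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.
\bibitem[Yang et~al.(2022)]{yang} R.~Yang et~al. Rethinking goal-conditioned supervised learning and its connection to offline RL. arXiv:2202.04478, 2022.
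\end{thebibliography}

\appendix
\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\textbf{Part (a).} Let $\sigma$ attain $\varphi(M)$, and run both $\hp$ and $\pi$ with this rule. Compare the two laws of the rule's random seed, the goal and the trajectory up to $s_\sigma$. By the chain rule, their KL divergence is
\[
\sum_cd_\sigma(c)\,\mathrm{KL}\big(\hp(\cdot\mid c)\,\|\,\pi(\cdot\mid c)\big)\le M\gE(\pi).
\]
The event of aborting or missing the goal has probability $u=\varphi(M)$ under $\hp$, and some probability $v\ge1-J(\pi)$ under $\pi$. Data processing and the inequality $(1-u)\log\frac{1-u}{1-v}\ge v-u$ give
\[
u\log(u/v)+v-u\le M\gE(\pi).
\]
If $u=0$, this is the claim. Otherwise put $\eta=\sqrt{2M\gE(\pi)/u}$ and $x=v/u$, so that $x-1-\log x\le\eta^2/2$. The left side is strictly increasing for $x\ge1$. At the point $1+\eta+\eta^2/2\le e^\eta$ it is at least $\eta^2/2$. Hence $v\le u(1+\eta+\eta^2/2)$, which is the first inequality. The second follows from $\sqrt{2uw}\le u+w$.

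\textbf{Part (b).} The upper bound follows from (a). For the lower bound, let $\Sigma$ be the polytope of rules with $d_\sigma(c)=0$ wherever $\mu(c)=0$. Let $\mathcal K$ be the polytope of functions $k\ge0$ on $\{c:\mu(c)>0\}$ with $\sum_c\mu(c)k(c)\le\varepsilon$. Since $\max_{k\in\mathcal K}\sum_cd_\sigma(c)k(c)=\varepsilon\max_cd_\sigma(c)/\mu(c)$,
\[
B(\varepsilon)=\min_{\sigma\in\Sigma}\max_{k\in\mathcal K}\Big\{\varphi_\sigma+\sum_cd_\sigma(c)k(c)\Big\}.
\]
The expression in braces is affine in each argument. By the minimax theorem, there is $k\in\mathcal K$ for which it is at least $B(\varepsilon)$ for all $\sigma\in\Sigma$.

Let $\pi$ forfeit at $c$ with probability $1-e^{-k(c)}$ and otherwise follow $\hp$. Where $\mu(c)=0$, let it always forfeit. Since $\pi\ge e^{-k}\hp$ on the data, $\gE(\pi)\le\varepsilon$. Let $\sigma\in\Sigma$ abort with these same probabilities, so that $\varphi_\sigma=1-J(\pi)$. The probability that it aborts at a context with $\mu(c)>0$ is $d_\sigma(c)(e^{k(c)}-1)\ge d_\sigma(c)k(c)$. Summing gives $\sum_cd_\sigma(c)k(c)\le\varphi_\sigma$, and therefore $B(\varepsilon)\le2(1-J(\pi))$. \qed

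\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

In this subsection, $c$ and $C$ denote positive constants that depend only on $(b,d)$ and may change between lines. By Theorem~\ref{thm:general}, it suffices to bound $\varphi$. Since $\varphi\le1$, we may assume $\delta\le\delta_0$ for a sufficiently small $\delta_0(b,d)$. Summing Assumption~\ref{ass}(ii) over $y$ and $k$ shows that
\begin{equation}\label{eq:ball}
\text{a ball of radius $r\ge2$ contains at most $(r^d+1)r^d\le2r^{2d}$ states.}
\end{equation}

Fix a goal $g$, and index states by the remaining time: $X_h=s_{T-h}$. All martingales run in the direction of decreasing $h$. Let $V_h(x)=K^h(x,g)$. At a pair $(x,h)$ with $h\ge1$ and $V_h(x)>0$, define on the neighbors $\{y:K(x,y)>0\}$
\[
f(y)=\frac{V_{h-1}(y)}{V_h(x)},\qquad \omega=\max f-\min f.
\]
Since $\sum_yK(x,y)f(y)=1$, we have $0\le f\le1/b$. Under either relabeling scheme, Bayes' rule gives
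\[
\hp(a\mid x,g,h)=\beta(a\mid x)\bar f(a),\qquad \bar f(a)=\sum_y\gT(y\mid x,a)f(y).
\]
We use this formula off the data too, whenever $V_h(x)>0$. The next state of the \emph{bridge} (the exploration walk conditioned to end at $g$) and that of the \emph{rollout} of $\hp$ have the respective laws
\[
\sP(y)=K(x,y)f(y),\qquad \sQ(y)=\sum_a\beta(a\mid x)\bar f(a)\gT(y\mid x,a).
\]
We also write $\sP$ and $\sQ$ for the corresponding laws of paths. Put $z(y)=\sQ(y)/\sP(y)$, which may be infinite. Call $(x,h)$ \emph{regular} if $V_h(x)>0$ and $\min f\ge b/2$, and \emph{irregular} otherwise.

\begin{lemma}[One step]\label{lem:step}
If $V_h(x)>0$, then $D_{TV}(\sQ,\sP)\le\delta\omega\le\delta/b$. There is a constant $C_1$ such that, at every regular pair,
\[
z\le1+C\delta,\qquad \E_\sQ f^{-1/2}\le1,\qquad \E_\sQ\big[z^rf^{-\lambda}\big]\le1
\]
whenever $r\ge1$ and $\lambda=C_1r^2\delta^2\le\frac14$.
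\end{lemma}

\begin{proof}
We have $\sQ(y)-\sP(y)=\sum_a\beta(a\mid x)\gT(y\mid x,a)(\bar f(a)-f(y))$. For an action with $\beta(a\mid x)>0$, let $y_a$ be its most likely outcome. Then
\[
\sum_y\gT(y\mid x,a)|\bar f(a)-f(y)|\le|\bar f(a)-f(y_a)|+\sum_y\gT(y\mid x,a)|f(y_a)-f(y)|\le2\delta\omega.
\]
This proves the total variation bound.

Suppose that the pair is regular. Some neighbor has $|f-1|\ge\omega/2$, so
\[
\E_\sP f^{-1/2}=1-\tfrac12\sum_yK(x,y)\big(\sqrt{f(y)}-1\big)^2\le1-c\omega^2.
\]
The oscillation of $f^{-1/2}$ is at most $C\omega$. For small $\delta_0$, it follows that
\[
\E_\sQ f^{-1/2}\le1-c\omega^2+C\delta\omega^2\le e^{-c_1\omega^2}.
\]
Every neighbor has $\sP(y)\ge b^2/2$, so $|z-1|\le C\delta\omega\le\frac12$. Thus $|\log z|\le C\delta\omega$ and $\E_\sQ\log z\le\E_\sP(z-1)^2\le C\delta^2\omega^2$. Hoeffding's lemma gives $\E_\sQ z^{2r}\le\exp(C_2r^2\delta^2\omega^2)$ for $r\ge1$. By Cauchy--Schwarz, and Jensen's inequality with $4\lambda\le1$,
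\[
\E_\sQ[z^rf^{-\lambda}]\le(\E_\sQ z^{2r})^{1/2}(\E_\sQ f^{-1/2})^{2\lambda}
\le\exp\big((\tfrac12C_2r^2\delta^2-2c_1\lambda)\omega^2\big).
\]
Take $C_1=C_2/(4c_1)$.
\end{proof}

The next lemma uses the standard binomial representation of a lazy chain.

\begin{lemma}[Slow variation in time]\label{lem:time}
Let $t$ be large in terms of $b$, fix $x,y$, and put $u_n=K^n(x,y)+e^{-\sqrt t}$. Then $|u_{n-1}/u_n-1|\le2/(bt^{1/4})$ for $t/2\le n\le t$. In particular, $u_n\le Cu_{n'}$ for all $n,n'\in[t-t^{1/4},t]$.
\end{lemma}

\begin{proof}
Write $K=bI+(1-b)R$ with $R$ stochastic. Then $K^n=\sum_j q_n(j)R^j$, where $q_n$ is the Binomial$(n,1-b)$ distribution, and
\[
q_n(j)-q_{n-1}(j)=q_n(j)\,\frac{j-(1-b)n}{bn}.
\]
By Hoeffding's inequality, the indices with $|j-(1-b)n|>n^{3/4}$ have $q_n$-mass at most $2e^{-2\sqrt n}$. Therefore
\[
|u_n-u_{n-1}|\le b^{-1}\big(n^{-1/4}K^n(x,y)+2e^{-2\sqrt n}\big)\le b^{-1}n^{-1/4}u_n
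\]
for large $t$. The last claim follows by multiplying at most $t^{1/4}$ consecutive ratios.
\end{proof}

From now on, set $\Lambda=3d+8$, $m=16d^2$ and $\Lambda'=m\Lambda+8$.

\begin{lemma}[Bridges recover]\label{lem:bridge}
There is $h_*=h_*(b,d)\ge2$ such that the following hold for $t\ge h_*$.
\begin{enumerate}
\item[(a)] If $V_t(x)\ge t^{-\Lambda'}$, then $(x,t)$ is regular.
\item[(b)] If $V_t(x)\ge t^{-\Lambda}$, $s\ge2$ and $s^{4d}\le t$, then the bridge from $(x,t)$ satisfies $\sP\big(V_s(X_s)<s^{-\Lambda}\big)\le Cs^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $h_*$ we have $e^{-\sqrt t}\le t^{-\Lambda'}\le V_t(x)$ in both parts.

(a) Two applications of Lemma~\ref{lem:time} give $V_{t-2}(x)\ge V_t(x)/2$ when $h_*$ is large. Every neighbor $y$ then has $V_{t-1}(y)\ge K(y,x)V_{t-2}(x)\ge bV_t(x)/2$.

(b) We have $\sP(X_s=y)=K^{t-s}(x,y)V_s(y)/V_t(x)$, which vanishes unless $y$ is within distance $s$ of $g$. For such $y$, choose $k\le s^d\le t^{1/4}$ with $K^k(y,g)\ge s^{-d}$. Then $V_t(x)\ge K^{t-k}(x,y)s^{-d}$. Lemma~\ref{lem:time} gives
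\[
K^{t-s}(x,y)\le C\big(K^{t-k}(x,y)+e^{-\sqrt t}\big)\le Cs^dV_t(x).
\]
Thus $\sP(X_s=y)\le Cs^dV_s(y)$. By \eqref{eq:ball}, the states with $V_s(y)<s^{-\Lambda}$ have total probability at most $Cs^{3d-\Lambda}$.
\end{proof}

\begin{lemma}[Rollouts recover]\label{lem:rollout}
If $V_T(s_0)\ge T^{-\Lambda}$, then $\sQ\big((X_h,h)\text{ is irregular}\big)\le Ch^{-3}$ for $1\le h\le T$.
\end{lemma}

\begin{proof}
We first study one stage. Let $h_*\le s\le t\le s^m$, and start from $(x,t)$ with $V_t(x)\ge t^{-\Lambda}$. Let $F$ be the event that $V_j(X_j)<s^{-\Lambda'}$ for some $j\in[s,t]$. Stop when this first happens, or at $j=s$. All pairs before the stop are regular by Lemma~\ref{lem:bridge}(a). Hence the stopped process $V_j(X_j)^{-1/2}$ is a nonnegative supermartingale, by Lemma~\ref{lem:step}, and
\begin{equation}\label{eq:fall}
\sQ(F)\le\big(t^{\Lambda}s^{-\Lambda'}\big)^{1/2}\le s^{-4}.
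\end{equation}

Suppose also that $s^{4d}\le t$, and let $E=F^c\cap\{V_s(X_s)<s^{-\Lambda}\}$. Let $Z$ be the product of the ratios $z$ up to the stop. Apply Lemma~\ref{lem:step} with $r=1$ and $\lambda=C_1\delta^2$. Since $V\le1$, we obtain
\[
\E_\sQ Z\le V_t(x)^{-\lambda}\le s^{m\Lambda\lambda}\le s^2
\]
for small $\delta_0$. On $E$, the variable $Z$ is the density of $\sQ$ with respect to $\sP$ for the path from $t$ to $s$. By Cauchy--Schwarz and Lemma~\ref{lem:bridge}(b),
\[
\sQ(E)^2\le\sP(E)\,\E_\sP[Z^2\mathbf 1_E]=\sP(E)\,\E_\sQ[Z\mathbf 1_E]\le Cs^{-6}.
\]
Together with \eqref{eq:fall}, this gives
\begin{equation}\label{eq:stage}
\sQ\big(V_s(X_s)<s^{-\Lambda}\big)\le Cs^{-3}.
\end{equation}
A stage thus ends, with high probability, in the condition needed to start another.

We now chain stages. The lemma is trivial for $h<h_*$, so let $h\ge h_*$. If $T\le h^m$, use \eqref{eq:fall} with $(t,s)=(T,h)$ and Lemma~\ref{lem:bridge}(a). Otherwise put $t_i=h^{(4d)^i}$, and let $\ell\ge0$ be the largest index with $t_\ell^{4d}\le T$. Then $T<t_\ell^m$, so every stage of
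\[
T\to t_\ell\to t_{\ell-1}\to\dots\to t_0=h
\]
satisfies $s^{4d}\le t\le s^m$. By the Markov property and \eqref{eq:stage}, we have $V_h(X_h)\ge h^{-\Lambda}$ except with probability $C\sum_it_i^{-3}\le Ch^{-3}$. Lemma~\ref{lem:bridge}(a) finishes the proof.
\end{proof}

Let $Z_h$ be the product of the ratios $z$ along $(X_T,\dots,X_h)$, with $Z_T=1$. A rollout step into $\{V=0\}$ has $z=\infty$, and we set $Z=\infty$ from then on. In particular, $Z_0<\infty$ implies $X_0=g$.

\begin{lemma}[Rollouts stay covered]\label{lem:cover}
There is $M_0=CT^{C\delta^2\log(1/\delta)}\ge2$ such that
\[
\sQ\Big(\max_{0\le h\le T}Z_h>M_0\Big)\le
\begin{cases}
C\delta&\text{if }V_T(s_0)\ge T^{-\Lambda},\\
2\delta T/b&\text{if }V_T(s_0)>0.
\end{cases}
\]
\end{lemma}

\begin{proof}
At any pair with $V>0$, we have $\E_\sQ(1-1/z)_+=D_{TV}(\sQ,\sP)\le\delta/b$. If a collection of steps has $\sum(1-1/z)_+\le\frac12$, then $\prod\min(1,1/z)\ge\frac12$, so every subproduct of its ratios is at most $2$. Applying Markov's inequality to the sum over all steps from pairs with $V>0$ proves the second bound.

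For the first bound, put $H=\lceil\delta^{-1/2}\rceil$, $r=\log(1/\delta)$ and $\lambda=C_1r^2\delta^2$. For small $\delta_0$, we have $r\ge1$ and $\lambda\le\frac14$. We exclude three events.
\begin{enumerate}
\item Some pair $(X_h,h)$ with $h>H$ is irregular. By Lemma~\ref{lem:rollout}, this has probability at most $CH^{-2}\le C\delta$.
\item $Z_h$ exceeds $eT^{\Lambda\lambda/r}$ before any step is taken from an irregular pair. By Lemma~\ref{lem:step}, the process $Z_h^rV_h(X_h)^{-\lambda}$, stopped at the first irregular pair, is a nonnegative supermartingale. It starts at most at $T^{\Lambda\lambda}$ and dominates the stopped $Z_h^r$. By the maximal inequality, the event has probability at most $e^{-r}=\delta$.
\item The sum of $(1-1/z)_+$ over steps from irregular pairs with $V>0$ exceeds $\frac12$. By Lemma~\ref{lem:rollout}, the expected number of such steps is at most $C$. The event therefore has probability at most $C\delta$.
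\end{enumerate}
Outside these events, $Z_h\le eT^{\Lambda\lambda/r}$ for $h\ge\min(H,T)$. Among the remaining steps, the irregular ones multiply $Z$ by at most $2$, and the regular ones by at most $(1+C\delta)^H\le C$. Since $\lambda/r=C_1\delta^2\log(1/\delta)$, the first bound follows.
\end{proof}

\textbf{Completing the proof.} Let $\sigma$ abort as soon as $Z_h>M_0$. A path that has not been aborted has $\sQ$-probability at most $M_0$ times its $\sP$-probability. Using $p(g\mid s_0)\le\kappa K^T(s_0,g)$, we get
\[
d_\sigma(x,g,h)\le\kappa M_0\sum_{s_0}\rho(s_0)K^{T-h}(s_0,x)K^h(x,g)\le\kappa M_0\,\mu(x,g,h).
\]
The last sum equals $\mu(x,g,h)$ under final-state relabeling, and is one of its terms under all-horizon relabeling.

For each $s_0$, \eqref{eq:ball} shows that the goals with $K^T(s_0,g)<T^{-\Lambda}$ have commanded probability at most $2\kappa T^{2d-\Lambda}\le2T^{-8}$. Lemma~\ref{lem:cover} now gives
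\[
\varphi(\kappa M_0)\le\varphi_\sigma\le C\delta+2T^{-8}\cdot2\delta T/b\le C\delta.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

We keep the notation $X_h,V_h,\sP,\sQ$. Constants may now depend on $n$, $\delta$ and $R$, but not on $T$ or $g$. While $V_h(X_h)>0$, the hindsight policy chooses a move from $(1-\delta)\sP+\delta K$. The executed move therefore has law
\begin{equation}\label{eq:mix}
\sQ=\theta\,\sP+(1-\theta)K.
\end{equation}
Once $V_h(X_h)=0$, the episode is lost. Define
\[
\gamma_h=\prod_{j=1}^h(1-\theta/j)\asymp(h+1)^{-\theta},\qquad v_h=\sum_{j=0}^{h-1}\gamma_j^2.
\]

\textbf{The lattice recursion.} Put $Y_h=X_h-g$, so that $V_h(X_h)>0$ exactly when $\|Y_h\|_1\le h$. The remaining steps of the bridge are exchangeable and sum to $-Y_h$, so the next one has mean $-Y_h/h$. By \eqref{eq:mix},
\begin{equation}\label{eq:linear}
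Y_{h-1}=(1-\theta/h)Y_h+\xi_h,\qquad\text{that is,}\qquad \gamma_{h-1}Y_{h-1}=\gamma_hY_h+\gamma_{h-1}\xi_h.
\end{equation}
Here the $\xi_h$ are martingale differences with $\|\xi_h\|_1\le2$. Each coordinate has conditional variance at least $2(1-\theta)/(2n+1)$, because of the second component in \eqref{eq:mix}. After the episode is lost, continue $Y$ as an auxiliary process in $\mathbb R^n$ by \eqref{eq:linear}, with $\xi_h$ an independent uniform move. These properties then hold at all times, and success implies $Y_0=0$.

\textbf{Part (a).} Here $\frac12<\theta<1$. We have
\[
Y_h=\frac{\gamma_T}{\gamma_h}Y_T+\sum_{j=h+1}^T\frac{\gamma_{j-1}}{\gamma_h}\,\xi_j.
\]
For $h\ge1$, the first term has norm at most $Ch^\theta$, and the squared coefficients of the sum total at most $Ch$. Azuma's inequality gives $\Pr(\|Y_h\|_1>h)\le2ne^{-ch}$ for all $h\le T$ above some constant. Choose a constant $H$ so that these bounds hold for $h\ge H$ and sum to at most $\frac12$. With probability at least $\frac12$, the episode is not lost when $H$ steps remain. Since $\sQ\ge\theta\sP$ and the bridge always reaches the goal, $J_T(g)\ge\theta^H/2$ for $T\ge H$.

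\textbf{Part (b).} Here $\theta\le\frac12$, so $v_h\to\infty$. Let $N_h$ be the first coordinate of the martingale $\gamma_hY_h$, and fix an integer $L\ge1$. Chebyshev's inequality, applied to $N_0-N_h$, gives
\begin{equation}\label{eq:cheb}
\Pr\big(N_0=0,\ |N_h|>L\sqrt{v_h}\big)\le4/L^2\qquad(h\ge1).
\end{equation}
Now let $h'>h$, and condition on the past when $h'$ steps remain. The increment $N_h-N_{h'}$ has mean zero and variance at least $c(v_{h'}-v_h)$. By Azuma's inequality, its fourth moment is at most $C(v_{h'}-v_h)^2$. Conditionally, therefore,
\[
\E N_h^2\ge N_{h'}^2+c(v_{h'}-v_h),\qquad \E N_h^4\le C(\E N_h^2)^2.
\]
By the Paley--Zygmund inequality, $N_h^2>\frac12\E N_h^2$ with conditional probability at least $c_0=c_0(n,\delta)>0$. When $h'$ is large enough in terms of $h$ and $L$, this event implies $|N_h|>L\sqrt{v_h}$.

Choose $1\le h_1<\dots<h_{L+1}$ with consecutive terms separated in this way, and let $T\ge h_{L+1}$. The probability that $|N_{h_i}|\le L\sqrt{v_{h_i}}$ for all $i\le L$ is at most $(1-c_0)^L$. With \eqref{eq:cheb}, this gives $J_T(g)\le(1-c_0)^L+4/L$ for every $g$. Since $L$ is arbitrary, (b) follows.

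\textbf{Part (c).} On the tree, $V_h$ depends only on the distance $x$ to the goal. With the convention $V_h(-1)=V_h(1)$, it is determined for $x\ge0$ by
\begin{equation}\label{eq:radial}
V_0(x)=\mathbf 1\{x=0\},\qquad V_h(x)=\tfrac14\big(V_{h-1}(x-1)+V_{h-1}(x)+2V_{h-1}(x+1)\big).
\end{equation}
Let $w(0)=\frac14$ and $w(\pm1)=\frac{\sqrt2}4$, and let $G_h$ be the $h$-fold convolution of $w$ on $\Z$. Exchangeability and symmetry give
\begin{equation}\label{eq:exch}
\sum_{e=-1}^1e\,w(e)\,G_{h-1}(k+e)=-\frac kh\,G_h(k).
\end{equation}
Consequently,
\[
D_h(k):=G_h(k)-G_h(k+2)=\frac{(k+1)\,G_{h+1}(k+1)}{w(1)\,(h+1)}.
\]
Thus $D_h(-1)=0$, and $D_h(k)\ge0$ for $k\ge0$. The latter fact at time $h+1$ gives $G_{h+1}(x+2j+1)\le G_{h+1}(x+1)$, and hence
\begin{equation}\label{eq:D}
0\le D_h(x+2j)\le(2j+1)D_h(x)\qquad(x,j\ge0).
\end{equation}
We use the classical formula
\begin{equation}\label{eq:tree}
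V_h(x)=2^{-x/2}\sum_{j\ge0}2^{-j}D_h(x+2j).
\end{equation}
To verify it, note that the right side has the correct initial values. It takes equal values at $x=\pm1$ because $D_h(-1)=0$, and it satisfies \eqref{eq:radial} because $D_h=w*D_{h-1}$.

By \eqref{eq:exch},
\[
\sum_ee\,w(e)D_{h-1}(k+e)=\frac{-kG_h(k)+(k+2)G_h(k+2)}h\ge-\frac khD_h(k).
\]
With \eqref{eq:tree} and \eqref{eq:D}, this shows that the mean change in distance under the bridge, from $1\le x\le h$, is at least
\[
-\frac1h\cdot\frac{\sum_j2^{-j}(x+2j)D_h(x+2j)}{\sum_j2^{-j}D_h(x+2j)}\ \ge\ -\frac{x+C}h.
\]
The final bound also holds at $x=0$, where the distance cannot decrease. Under $K$, the mean change is always at least $\frac14$.

Let $Y_h$ now denote the distance of the rollout from the goal. By \eqref{eq:mix},
\[
Y_{h-1}\ \ge\ (1-\theta/h)Y_h+\frac{1-\theta}4-\frac Ch+\xi_h,
\]
with martingale differences $|\xi_h|\le2$. After the episode is lost, continue $Y$ by this relation with equality and $\xi_h=0$. Multiplying by $\gamma_{h-1}$, summing, and using $Y_T\ge0$ gives
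\[
Y_0\ \ge\ cT^{1-\theta}-C+\sum_{h=1}^T\gamma_{h-1}\xi_h.
\]
The last sum has variance at most $4v_T\le4\sum_{j<T}\gamma_j\le CT^{1-\theta}$. Success implies $Y_0=0$, so Chebyshev's inequality gives $J_T(g)=O(T^{\theta-1})$, uniformly in $g$. \qed

\end{document}
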